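\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hP}{\hat{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\one}{\mathbf{1}}

\title{Operator Error Bounds for Flow Matching Filters\\ without a Lipschitz Bayes Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow matching filter is trained to reproduce posteriors, and one would like each of its updates to agree with Bayes' rule. Feng, Wang, Zhang and Wu bound the squared Wasserstein-2 error of these updates by a multiple of the excess training loss. They assume that the exact filtering operator is Lipschitz. We show that this fails for continuous deterministic dynamics as soon as the observation is informative, and that it can fail even on average and for Gaussian beliefs. We then prove the linear bound without it. For Lipschitz dynamics and Lipschitz sensors with Gaussian noise, our bound holds at every noise level, with a constant independent of the state dimension and the horizon. Signal-dependent and heavy-tailed noise are also covered, and the true beliefs need only have second moments. The constant grows as the fourth power of the sensor's sensitivity, and this power is optimal in our class of models. For regular noisy dynamics on a bounded set, the bound holds for arbitrary sensors and for many consecutive updates at once.
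\end{abstract}

\section{Introduction}

Bayesian filtering follows the conditional law of a hidden state as observations arrive. One step of this recursion is a map $K$ on probability measures. Generative filters replace $K$ by a learned update of a neural sampler. The Belief Flow Filter of Feng et al.~\cite{feng} is an example. It stores the belief in the weights of a flow matching model~\cite{lipman} and changes those weights after each observation.

The main theorem of~\cite{feng} justifies the training objective $\cL$. Let $C$ be the irreducible part of $\cL$, and let $\cE$ be the mean squared $W_2$ distance between the learned update and the Bayes update of the same belief. If the velocity fields are $L$-Lipschitz and $K$ is $L_K$-Lipschitz in $W_2$, then
\begin{equation}\label{eq:source}
\cE\le 4e^{2L+1}(1+L_K^2)\,(\cL-C).
\end{equation}
The assumption on $K$ is severe. Moving a prior by a distance $\delta$ changes the weights of the posterior modes by about $\delta$, and this costs $\sqrt\delta$ in $W_2$. The general perturbation results for Bayes' rule do not fill the gap, because they measure the posterior error in $W_1$, total variation, Hellinger distance or relative entropy (Appendix~\ref{app:related}).

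Does the linear bound survive when $K$ is not Lipschitz? We prove that it does. The idea is to \emph{use the regularity of the next learned belief in place of the regularity of $K$}. That belief is a Lipschitz image of a Gaussian, so reweighting it is cheap in $W_2$. If the exact posterior is expensive to reweight, then it is far from the learned belief, and the training loss already contains this distance.

We make three contributions.

(1) A linear bound on the operator error with no assumption on $K$ beyond checkable regularity of the dynamics and the likelihood (Theorem~\ref{thm:main}). It needs no compactness, mixing, log-concavity or lower bound on the evidence.

(2) Versions for bounded state sets under weaker regularity (Theorem~\ref{thm:bounded}). One of them allows arbitrary sensors and compares $j$ learned updates with $j$ exact updates, uniformly for $j$ up to half the horizon.

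(3) Lower bounds showing that the Lipschitz assumption in~\eqref{eq:source} fails (Proposition~\ref{prop:fail}) and that our power of the sensor's sensitivity is optimal (Theorem~\ref{thm:lower}).

\section{Background}

\subsection{Problem Setup}

The hidden states $s_t\in\R^n$, $1\le t\le T$, form a controlled Markov chain with $\E|s_t|^2<\infty$ and $T\ge2$. The observation $o_t$ is drawn from $p(\cdot\mid s_t)$. The action $a_t$ is drawn from a policy that sees only the history $h_t=(o_{1:t},a_{1:t-1})$. All kernels may depend on $t$. The beliefs $b_t=\Law(s_t\mid h_t)$ satisfy $b_{t+1}=Kb_t$, where
\[
Kb\,(ds)\;\propto\;p(o_{t+1}\mid s)\int p(ds\mid s',a_t)\,b(ds').
\]
We write $K^jb$ for the result of $j$ successive steps, using the actions and observations of the true trajectory.

\subsection{Learned Beliefs, Training Loss and Operator Error}

The weights $\theta_t$ may be any measurable function of $h_t$, which includes the test-time updates of~\cite{feng}. The learned belief $\hat b_t$ is the law at $\tau=1$ of the solution of $\dot x=u_{\theta_t}(x,\tau)$ started from the standard Gaussian $\gamma$.

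Let $z\sim\gamma$ be independent of the trajectory and put $s_t^{(\tau)}=\tau s_t+(1-\tau)z$. The training loss is
\[
\cL=\frac1T\sum_{t=1}^T\int_0^1\E\big|u_{\theta_t}(s_t^{(\tau)},\tau)-(s_t-z)\big|^2d\tau .
\]
Its minimum $C$ over all fields is attained by the exact fields $u_t^*(x,\tau)=\E[s_t-z\mid s_t^{(\tau)}=x,h_t]$, and
\[
\cL-C=\frac1T\sum_{t=1}^T\Delta_t,\qquad
\Delta_t=\int_0^1\E\big|(u_{\theta_t}-u_t^*)(s_t^{(\tau)},\tau)\big|^2d\tau .
\]
The operator error at lag $j$ is
\[
\cE_j=\frac1{T-j}\sum_{t=1}^{T-j}\E\,W_2^2\big(K^j\hat b_t,\ \hat b_{t+j}\big).
\]
The quantity in~\eqref{eq:source} is $\cE=\cE_1$.

\section{Bounding the Operator Error by the Training Loss}

\subsection{Assumptions on the Model}

\begin{itemize}
\item[(A1)] Each $u_{\theta_t}$ is continuous, and $\langle u_{\theta_t}(x,\tau)-u_{\theta_t}(y,\tau),x-y\rangle\le L|x-y|^2$ for a constant $L>0$.
\item[(A2)] $s_{t+1}=F_t(s_t,a_t,\xi_t)$, where $\xi_t$ is a standard Gaussian vector independent of the past. The map $(s,\xi)\mapsto F_t(s,a,\xi)$ is $M$-Lipschitz, with $M\ge1$. It need not depend on $\xi$.
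\item[(A3)] At each time, $p(do\mid s)=e^{-V(s,o)}m(do)$ for a $\sigma$-finite measure $m$ and a function $V\ge0$ that is locally Lipschitz in $s$. There is a function $U(s,o)\ge1$ such that $\log U$ is $\lambda$-Lipschitz in $s$ and
\[
|\nabla_sV|\le\lambda\sqrt U\ \text{ for a.e.\ }s,\qquad
V(s',o)\le U(s,o)+\lambda^2|s-s'|^2,\qquad
\int U(s,o)^2\,p(do\mid s)\le H^2 .
\]
The constants $\lambda>0$ and $H\ge1$ do not depend on time.
\end{itemize}
Assumption (A1) is the one-sided form of the Lipschitz condition in~\eqref{eq:source}. We put $\Gamma=(e^{2L}-1)/(2L)$.

\paragraph{Common sensors satisfy (A3).}
Let $o=\psi(s)+\varsigma\eta$, where $\psi$ is Lipschitz and $\eta$ is standard Gaussian in $\R^k$. Regard $\eta=(o-\psi(s))/\varsigma$ as a function of $(s,o)$. Then (A3) holds with
\[
V=|\eta|^2/2,\qquad U=1+|\eta|^2,\qquad\lambda=\operatorname{Lip}(\psi)/\varsigma,\qquad H=k+2 .
\]
Signal-dependent noise, which appears in the tokamak benchmark of~\cite{feng}, has the form $o_i=\psi_i(s)+\varsigma_i(s)\eta_i$. Suppose that the $\varsigma_i$ are Lipschitz with values in $[\varsigma_-,\varsigma_+]\subset(0,\infty)$. Then $|\nabla_s\eta_i|\le c(1+|\eta_i|)$, and we can take $V=|\eta|^2/2+\sum_i\log(\varsigma_i/\varsigma_-)$ and $U=c'(1+|\eta|^2)^2$. Finally, if $V$ is $\lambda$-Lipschitz in $s$ and has uniformly bounded second moments, we can take $U=1+V$. This covers Laplace noise, Student noise and logistic detectors.

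\subsection{The Linear Bound}

\begin{theorem}[Operator error without a Lipschitz filter]\label{thm:main}
Assume (A1)--(A3), and let $\kappa=\lambda^2M^2e^{2L}$. There is a universal constant $c_0$ such that
\[
\cE\;\le\;c_0\,\Gamma M^2\big[1+H^2\kappa(1+\kappa)\big]\,(\cL-C).
\]
\end{theorem}

For Gaussian noise of level $\varsigma$ on $k$ sensors, with $L$, $M$ and $\operatorname{Lip}(\psi)$ fixed, the constant is $O(1+k^2(\varsigma^{-2}+\varsigma^{-4}))$. It does not depend on $n$ or $T$.

\paragraph{A single Bayes update.}
The theorem follows from a static inequality. Call a measure \emph{$\Lambda$-generated} if it is the image of a standard Gaussian, of any dimension, under a $\Lambda$-Lipschitz map. Write $\mu^o$ for the posterior of a prior $\mu$ given $o$.

\begin{proposition}\label{prop:static}
Assume (A3). Let $\hat\mu$ and every member of a measurable family $(\nu_o)$ be $\Lambda$-generated, and put $\kappa=\lambda^2\Lambda^2$. Let $\mu$ have a finite second moment, and draw $Y\sim\mu$ and $O\sim p(\cdot\mid Y)$. Then, for a universal $c_1$,
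\[
\E\,W_2^2(\hat\mu^O,\nu_O)\le c_1\,\E\,W_2^2(\mu^O,\nu_O)+c_1\big[1+H^2\kappa(1+\kappa)\big]W_2^2(\mu,\hat\mu).
\]
\end{proposition}

No functional inequality is assumed for $\mu$, $\mu^o$ or $\hat\mu^o$. The proposition does not refer to flow matching, so it applies to any filter whose samplers are Lipschitz maps of Gaussian noise. Both results are proved in Appendix~\ref{app:main}.

\subsection{Bounded State Sets and Many Updates}

Call a family of positive probability densities $(p_s)$, with respect to a common measure, \emph{$J$-regular} if $\int(\sqrt{p_s}-\sqrt{p_{s'}})^2\le J|s-s'|^2$. For smooth families this is a bound on the Fisher information.

\begin{theorem}\label{thm:bounded}
Assume (A1). Suppose that the transition laws $p(\cdot\mid s,a)$, $s\in\R^n$, are all supported in one set $\cX$ of diameter $R$. There is a universal $c_2$ such that the following hold.
\begin{itemize}
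\item[(a)] If $s\mapsto p(\cdot\mid s,a)$ is $M$-Lipschitz in $W_2$ for each $a$, with $M\ge1$, and the likelihoods are $J$-regular on $\cX$, then
\[
\cE\le c_2\,\Gamma M^2\big[1+J(e^{2L}+R^2)\big](\cL-C).
\]
\item[(b)] If the transition laws have $J$-regular densities for each $a$, then for every observation model and every $1\le j<T$,
\[
\cE_j\le c_2\,\frac{T}{T-j}\,\Gamma\big[1+J(e^{2L}+R^2)\big](\cL-C).
\]
\end{itemize}
\end{theorem}

In (b), $K^j\hat b_t$ is understood as a conditional law when the sensor has no density. Iterating the argument behind~\eqref{eq:source} would give a factor $L_K^{2j}$. Here the constant is uniform for $j\le T/2$, and no forgetting property of the filter is used. The proof is in Appendix~\ref{app:bounded}.

\section{Sharpness Results}

This section answers two questions. (1) Could the linear bound come from a Lipschitz property of $K$, perhaps an averaged one? (2) Is the factor $\kappa^2$ in Theorem~\ref{thm:main} needed? The proofs are in Appendix~\ref{app:lower}.

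\subsection{The Filtering Operator Is Not Lipschitz}

\begin{proposition}\label{prop:fail}
(a) Let $s_{t+1}=F(s_t)$ with $F:\R^n\to\R^n$ continuous. Fix $o$ such that $\ell=p(o\mid F(\cdot))$ is positive. If $K$ is Lipschitz in $W_2$, then $\ell$ is constant.

(b) Let $n=1$, $s_{t+1}=s_t$ and $o=\lambda|s|+\eta$, where $\eta\sim N(0,1)$ and $\lambda>1$. Let $b=N(0,1)$ be the true belief and $\hat b=N(\delta,1)$. For every $\beta>1+\lambda^{-2}$ and all small $\delta>0$,
\[
\E\,W_2^2(Kb,K\hat b)\ge\delta^\beta .
\]
In particular, $\E\,W_2^2(Kb,K\hat b)/W_2^2(b,\hat b)\to\infty$ as $\delta\to0$.
\end{proposition}

By (a), the hypothesis of~\eqref{eq:source} excludes even a deterministic linear system observed in Gaussian noise. The system in (b) satisfies (A2) and (A3). So the term $W_2(Kb_t,K\hat b_t)$ in the proof of~\eqref{eq:source} cannot be bounded linearly by the error at time $t$ alone, although Theorem~\ref{thm:main} applies.

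\subsection{The Fourth Power Is Optimal}

\begin{theorem}\label{thm:lower}
For every $\varepsilon\in(0,1)$ there are $L,c>0$ with the following property. For all large $\lambda$, there are a system and a learned filter satisfying (A1)--(A3), with $n=1$, $T=2$, $M=1$ and $H=2$, such that
\[
\cE\ge c\,\lambda^{4-\varepsilon}(\cL-C)>0 .
\]
In these examples $\cL-C\to0$ as $\lambda\to\infty$.
\end{theorem}

Thus $\kappa^2$ cannot be replaced by a smaller power, even if the constant may depend arbitrarily on $L$. In particular, (A1) and (A2) alone give no uniform linear bound.

\section{Conclusion}

The excess flow matching loss controls the filtering operator error linearly, even though the filtering operator is not Lipschitz. The required regularity comes from the learned beliefs on both sides of the update. This extends the guarantee of~\cite{feng} to deterministic dynamics with informative nonlinear sensors, and it replaces $L_K$ by quantities that can be read off the model. Appendix~\ref{app:limits} lists the limitations.

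\appendix

\section{Notation and Standard Inequalities}

We write $\sigma(f)=\int f\,d\sigma$. The symbol $\lesssim$ hides a universal constant. We use four standard facts.

\begin{itemize}
\item \emph{Talagrand's inequality}~\cite{talagrand}: $W_2^2(\sigma,\gamma)\le2\KL(\sigma\|\gamma)$. It also holds with $\gamma$ replaced by a $1$-generated measure $\nu=G_\#\gamma$. To see this, apply it to the measure with density $(d\sigma/d\nu)\circ G$.
\item \emph{The log-Sobolev inequality}~\cite{gross}: if $F$ is locally Lipschitz and $\gamma(F^2)=1$, then $\KL(F^2\gamma\|\gamma)\le2\gamma(|\nabla F|^2)$.
\item \emph{The Gaussian Pr\'ekopa--Leindler inequality}~\cite[Ch.~19]{villani}: let $\alpha\in(0,1)$. If nonnegative Borel functions satisfy
\[
F((1-\alpha)z_0+\alpha z_1)\ge F_0(z_0)^{1-\alpha}F_1(z_1)^\alpha e^{-\alpha(1-\alpha)|z_0-z_1|^2/2}
\]
for all $z_0,z_1$, then $\gamma(F)\ge\gamma(F_0)^{1-\alpha}\gamma(F_1)^\alpha$.
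\item \emph{Kantorovich duality}~\cite[Ch.~5]{villani}: put $Q_c\phi(x)=\min_y[\phi(y)+c|x-y|^2]$. Then $W_2^2(\pi,\nu)$ is the supremum of $\pi(Q_1\phi)-\nu(\phi)$ over bounded Lipschitz $\phi$.
\end{itemize}

\section{Related Works}\label{app:related}

\paragraph{Flow-based filters.}
The closest work is~\cite{feng}. We take from it the definitions of $\cE$ and $\cL$, and the plan of comparing both learned beliefs with the true ones and averaging over time. The Gr\"onwall estimate in Lemma~\ref{lem:gronwall} is standard~\cite{albergo,benton,feng}, and we claim no novelty for it. Other flow-based filters are analyzed in~\cite{chen,li}. The multi-step bound of~\cite{li} is in total variation and assumes filter stability.

\paragraph{Perturbation of the prior.}
Sprungk~\cite{sprungk}, Garbuno-Inigo et al.~\cite{garbuno}, and Wang and Gorodetsky~\cite{wang} prove stability of posteriors in several metrics. Their Wasserstein results concern $W_1$, and their constants depend on the evidence. Hosseini and Huang~\cite{hosseini} and Ni et al.~\cite{ni} bound the $W_1$ distance between posteriors by the $W_2$ distance between priors. The survey~\cite{nelsen} lists $W_2$ stability as an open problem. Dolera and Mainini~\cite{dolera} obtain $W_2$-Lipschitz dependence on the \emph{data} from Poincar\'e inequalities for the exact posteriors. We also use a functional inequality to convert a reweighting into a transport cost, but we require it only of the learned measures.

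\paragraph{Averaging over observations.}
Comparing two filters through a change of measure on the joint law of states and observations is classical. Clark, Ocone and Coumarbatch~\cite{coc} do this in relative entropy, and our Theorem~\ref{thm:bounded}(b) uses the same device. Averaged bounds in total variation appear in~\cite{mcdonald,gonzalez}. Converting a total variation bound through $W_2^2\le R^2\,\mathrm{TV}$ requires bounded states and yields only the square root of the loss.

\paragraph{Techniques.}
Step~2 of Appendix~\ref{app:main} uses a form of the hypercontractivity of infimum convolutions, due to Bobkov, Gentil and Ledoux~\cite{bgl}. The cutoff argument in Step~3 is modeled on Agmon's decay estimates~\cite{agmon}.

\section{Limitations and Discussion}\label{app:limits}

As in~\cite{feng}, we consider the population loss and exact integration, and the constants are exponential in $L$. Assumptions (A2) and (A3) are not implied by a Lipschitz $K$, so the two sets of hypotheses are not nested. Locally Lipschitz dynamics with bounded trajectories satisfy (A2) once the input is projected onto a ball containing those trajectories. This leaves the data unchanged, but it redefines $K$ on model mass outside the ball.

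Theorem~\ref{thm:lower} uses a binary sensor and the one-sided form of (A1). We do not claim that the fourth power is optimal for Gaussian noise or for two-sided Lipschitz fields. Nor do we claim that the dependence on $H$ is optimal.

\section{Preliminary Estimates}

\subsection{From the Loss to the Belief Error}

\begin{lemma}\label{lem:gronwall}
Under (A1), $\hat b_t$ is $e^L$-generated and $\E\,W_2^2(\hat b_t,b_t)\le\Gamma\Delta_t$.
\end{lemma}

\begin{proof}
By (A1), forward solutions exist and are unique, and the distance between two of them grows at most by the factor $e^{L\tau}$. This proves the first claim.

Fix $h_t$. The conditional laws of $s_t^{(\tau)}$ solve the continuity equation with the square-integrable field $u_t^*$. The superposition principle~\cite[Thm.~8.2.1]{ags} states that such a curve consists of the time marginals of a random absolutely continuous path with $\dot y_\tau=u_t^*(y_\tau,\tau)$. Let $x_\tau$ solve the learned equation from $x_0=y_0$. For almost every $\tau$,
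\[
\tfrac d{d\tau}|x_\tau-y_\tau|\le L|x_\tau-y_\tau|+|(u_{\theta_t}-u_t^*)(y_\tau,\tau)| .
\]
Hence $|x_1-y_1|\le\int_0^1e^{L(1-\tau)}|(u_{\theta_t}-u_t^*)(y_\tau,\tau)|\,d\tau$. Apply Cauchy--Schwarz and take expectations.
\end{proof}

\subsection{A Transport Potential}

\begin{lemma}\label{lem:potential}
Let $\nu$ be $1$-generated and let $W=W_2^2(\pi,\nu)<\infty$. There are a bounded Lipschitz function $f$ and a bounded continuous function $g\ge0$ such that:
\begin{itemize}
\item[(a)] $\pi(f)\ge W/2$, and $\sigma(f)\le2W_2^2(\sigma,\nu)$ for every probability measure $\sigma$.
\item[(b)] $f(x')\le f(x)+g(x)|x'-x|+2|x'-x|^2$ for all $x,x'$, and $\pi(g^2)\le24W$.
\item[(c)] For any random vector $X$ and any random variable $\omega\in[0,2]$ on the same space,
\[
\E[\omega f(X)]\le8W_2^2(\Law X,\nu)+8\,\E(\omega-1)^2 .
\]
\item[(d)] $\pi((f-8)_+)\le8W$.
\end{itemize}
\end{lemma}

\begin{proof}
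Choose a bounded Lipschitz $\phi$ with $\nu(\phi)=0$ and $\pi(Q_1\phi)\ge W/2$. If $W=0$, take $\phi=0$. Set $f=Q_2\phi$ and $g=4(Q_2\phi-Q_1\phi)^{1/2}$.

(a) This follows from $f\ge Q_1\phi$ and $f(x)\le\phi(y)+2|x-y|^2$.

(b) Let $y$ attain the minimum that defines $f(x)$. Then $Q_1\phi(x)\le f(x)-|x-y|^2$, so $4|x-y|\le g(x)$. The first claim follows from $f(x')-f(x)\le2|x'-y|^2-2|x-y|^2$. By (a), $\pi(g^2)\le16(2W-W/2)=24W$.

(c) We may assume that $\bar\omega=\E\omega>0$. Enlarge the space to carry $X'\sim\nu$, optimally coupled with $X$. Let $\sigma$ and $\sigma'$ be the laws of $X$ and $X'$ after reweighting the probability by $\omega/\bar\omega$. Since $\omega\le2$, we have $\bar\omega W_2^2(\sigma,\sigma')\le2W_2^2(\Law X,\nu)$. Talagrand's inequality and data processing give
\[
\bar\omega W_2^2(\sigma',\nu)\le2\big(\E[\omega\log\omega]-\bar\omega\log\bar\omega\big)\le2\,\E[\omega\log\omega-\omega+1]\le2\,\E(\omega-1)^2 .
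\]
By (a), $\E[\omega f(X)]=\bar\omega\sigma(f)\le4\bar\omega[W_2^2(\sigma,\sigma')+W_2^2(\sigma',\nu)]$, which proves (c).

(d) Apply (c) with $X\sim\pi$ and $\omega=1+\one_{\{f(X)>8\}}$, and use $\pi(f)\ge0$.
\end{proof}

\subsection{Moderate Likelihood Ratios}\label{app:bulk}

Both upper bounds use the following setting. Two equivalent probability measures $\PP$ and $\hP$ are given on a space carrying a random vector $X$ and an observation $O$. A subscript $o$ denotes conditioning on $O=o$. Each $\nu_o$ is $1$-generated, and
\[
w(o)=W_2^2(\Law_{\PP_o}X,\nu_o),\qquad \hat w(o)=W_2^2(\Law_{\hP_o}X,\nu_o)
\]
are finite. The goal is to bound $\E\hat w(O)$ in terms of $\E w(O)$. Define
\begin{gather*}
\rho=d\hP/d\PP,\qquad\bar\rho(o)=\E_o\rho,\qquad \mathsf d^2=\E(\sqrt\rho-1)^2,\\
B=\{\rho<1/2\},\qquad\hat B=\{\rho>2\},\qquad\cG=\{o:1/4\le\bar\rho(o)\le4\}.
\end{gather*}
On $\cG$, the laws of $O$ under $\PP$ and $\hP$ agree within a factor $4$.

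Put $\omega=\rho\one_{\{\rho\le2\}}$. Treating $\rho\le2$ and $\rho>2$ separately gives $(\omega-1)^2\le6(\sqrt\rho-1)^2$. Fix $o\in\cG$, and let $f,g$ be given by Lemma~\ref{lem:potential} for $\pi=\Law_{\hP_o}X$ and $\nu=\nu_o$. We have
\[
\hE_of(X)=\bar\rho^{-1}\E_o[\omega f(X)]+\hE_o[\one_{\hat B}f(X)] .
\]
Parts (a) and (c) of the lemma therefore give
\begin{equation}\label{eq:bulk}
\tfrac12\hat w\le32w+192\,\E_o(\sqrt\rho-1)^2+\hE_o[\one_{\hat B}f(X)]\qquad(o\in\cG).
\end{equation}
We always eliminate $f$ before integrating over $o$, so its measurability in $o$ is not needed.

\section{Proof of Theorem~\ref{thm:main}: the Linear Bound}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:static}]
Rescale the state so that $\Lambda=1$ and $\lambda=\sqrt\kappa$. Write $\hat\mu=G_\#\gamma$ with $G$ $1$-Lipschitz. Choose $(Z,Y)$ with $Z\sim\gamma$ and $Y\sim\mu$ such that $X=G(Z)$ satisfies
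\[
\E|X-Y|^2=\delta^2:=W_2^2(\mu,\hat\mu).
\]
Given $(Z,Y)$, draw $O$ from $p(\cdot\mid Y)$ under $\PP$ and from $p(\cdot\mid X)$ under $\hP$. This is the setting of Appendix~\ref{app:bulk}, with $\rho=e^{V(Y,O)-V(X,O)}$ and $\hat w(o)=W_2^2(\hat\mu^o,\nu_o)$. Under $\PP_o$ the law of $Y$ is $\mu^o$, so
\begin{equation}\label{eq:w}
\E w(O)\le2\delta^2+2\,\E\,W_2^2(\mu^O,\nu_O).
\end{equation}
It remains to prove that
\begin{equation}\label{eq:goal}
\E\hat w(O)\lesssim\E w(O)+H^2\kappa(1+\kappa)\delta^2 .
\end{equation}

Let $P_o$ and $\hat P_o$ be the laws of $Z$ under $\PP_o$ and $\hP_o$, and put
\[
D(o)=-\log\int e^{-V(G(z),o)}\gamma(dz)\ge0 .
\]
With respect to $m$, the density of $O$ is $e^{-D}$ under $\hP$ and $e^{-D}/\bar\rho$ under $\PP$. Since $V\ge0$, Bayes' formula gives
\begin{equation}\label{eq:dens}
\frac{d\hat P_o}{d\gamma}(z)=e^{D-V(G(z),o)}\le e^D,\qquad\frac{dP_o}{d\gamma}\le\bar\rho\,e^D .
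\end{equation}
By Talagrand's inequality,
\begin{equation}\label{eq:tal}
W_2^2(\hat P_o,\gamma)\le2D,\qquad W_2^2(P_o,\gamma)\le2(D+\log\bar\rho).
\end{equation}
In particular $w$ and $\hat w$ are finite. The proof of~\eqref{eq:goal} has three steps.

\medskip\noindent\textbf{Step 1: large likelihood ratios have probability of fourth order.}
The function $U$ is continuous in $s$, so the gradient bound in (A3) controls the local Lipschitz constant of $V$ at every point. For $i\in\{2,4\}$, integrate the derivative of $e^{-V/i}$ along the segment from $x$ to $y$ and apply Minkowski's inequality. This gives
\[
\big\|e^{-V(x,\cdot)/i}-e^{-V(y,\cdot)/i}\big\|_{L^i(m)}
\le\frac{\sqrt\kappa\,|x-y|}{i}\sup_s\Big(\int U^{i/2}\,p(do\mid s)\Big)^{1/i}
\le\sqrt{\kappa H}\,|x-y| .
\]
The case $i=2$ gives $\mathsf d^2\le\kappa H\delta^2$. On $B$ we have $e^{-V(Y,O)/4}-e^{-V(X,O)/4}\ge(1-2^{-1/4})e^{-V(Y,O)/4}$. On $\hat B$ the same holds with $X$ and $Y$ exchanged. The case $i=4$ therefore gives
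\[
\PP(B\mid Z,Y)+\hP(\hat B\mid Z,Y)\lesssim\kappa^2H^2|X-Y|^4 .
\]
Conditional Cauchy--Schwarz and the moment bound in (A3) now yield
\begin{equation}\label{eq:rare}
\mathsf d^2+\E[\one_BU(Y,O)]+\hE[\one_{\hat B}U(X,O)]\lesssim\kappa H^2\delta^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: observations with mismatched evidence contribute little.}
By~\eqref{eq:tal} and the triangle inequality through $\hat\mu$ and $G_\#P_o$, we have $\hat w\le3w+12D+6\log\bar\rho$. When $\bar\rho>4$, the last two terms add up to at most $12\bar\rho(D+1)$. Thus
\begin{equation}\label{eq:offG}
\E[\hat w;O\notin\cG]\le3\,\E w+12\,\E[D;\bar\rho<1/4]+12\,\hE[D+1;\bar\rho>4].
\end{equation}

Fix $o$. We claim that for any random pair $(Z',Y')$ such that the law of $Z'$ is at most $2e^D\gamma$,
\begin{equation}\label{eq:evidence}
D+1\lesssim(1+\kappa)\,\E\big[U(Y',o)+\kappa|G(Z')-Y'|^2\big].
\end{equation}
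To prove this, let $\bar V(z)=\sup_{z'}[V(G(z'),o)-2\kappa|z-z'|^2]$. The growth condition in (A3) gives
\begin{equation}\label{eq:barV}
0\le\bar V(z)\le U(y,o)+2\kappa|G(z)-y|^2\qquad\text{for all }y .
\end{equation}
Put $\alpha=1/(1+4\kappa)$, so that $2\kappa\alpha^2=\alpha(1-\alpha)/2$. By the definition of $\bar V$,
\[
V\big(G((1-\alpha)z_0+\alpha z_1),o\big)\le\bar V(z_0)+\tfrac12\alpha(1-\alpha)|z_0-z_1|^2 .
\]
Apply the Pr\'ekopa--Leindler inequality with $F_1=1$, then the bound on the law of $Z'$, and then Jensen's inequality:
\[
e^{-D}\ge\gamma\big(e^{-\bar V/(1-\alpha)}\big)^{1-\alpha}\ge(2e^D)^{-(1-\alpha)}e^{-\E\bar V(Z')} .
\]
Hence $\alpha D\le\log2+\E\bar V(Z')$. Together with~\eqref{eq:barV} and $U\ge1$, this proves~\eqref{eq:evidence}.

Suppose that $\bar\rho(o)<1/4$. Markov's inequality gives $\PP_o(B)\ge1/2$. By~\eqref{eq:dens}, we may take $(Z',Y')$ distributed as $(Z,Y)$ under $\PP_o(\cdot\mid B)$. Then
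\[
D\lesssim(1+\kappa)\,\E_o\big[\one_BU(Y,o)+\kappa|X-Y|^2\big].
\]
Suppose that $\bar\rho(o)>4$. Then $\hE_o[1/\rho]=1/\bar\rho<1/4$, so $\hP_o(\hat B)\ge1/2$. We may take $(Z',Y')$ distributed as $(Z,X)$ under $\hP_o(\cdot\mid\hat B)$. Then
\[
D+1\lesssim(1+\kappa)\,\hE_o[\one_{\hat B}U(X,o)].
\]
Insert both bounds in~\eqref{eq:offG} and use~\eqref{eq:rare}. This bounds $\E[\hat w;O\notin\cG]$ as required by~\eqref{eq:goal}.

\medskip\noindent\textbf{Step 3: large values of the potential carry little of the cost.}
Fix $o\in\cG$ and take $f,g$ as in~\eqref{eq:bulk}. We regard $f$, $g$, $U$ and $V$ as functions of $z$ through $x=G(z)$. By Lemma~\ref{lem:potential}(b) and (A3), almost everywhere in $z$,
\[
|\nabla f|\le g,\qquad|\nabla V|^2\le\kappa U,\qquad|\nabla\log U|\le\sqrt\kappa .
\]
Also $V\le U$ by (A3). The function $U$ grows at most exponentially, so it is $\hat P_o$-integrable.

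Let $\chi$ be locally Lipschitz with values in $[0,1]$. Suppose that $\hat P_o(\chi^2)>0$, and put $\sigma=\chi^2\hat P_o/\hat P_o(\chi^2)$. From~\eqref{eq:dens},
\[
\KL(\sigma\|\gamma)=\KL(\sigma\|\hat P_o)+D-\sigma(V)\ge D-\sigma(U).
\]
We use this to remove $D$ from the next estimate. By Lemma~\ref{lem:potential}(a), Talagrand's inequality and~\eqref{eq:tal},
\begin{align*}
\sigma(f)&\le6\big[W_2^2(\sigma,\gamma)+W_2^2(\gamma,P_o)+w\big]\\
&\le12\KL(\sigma\|\gamma)+12D+12\log4+6w\\
&\le24\KL(\sigma\|\gamma)+29\,\sigma(U)+6w .
\end{align*}
The log-Sobolev inequality, applied to a multiple of $\chi e^{-V/2}$, gives
\[
\hat P_o(\chi^2)\KL(\sigma\|\gamma)\le2\hat P_o\big(|\nabla\chi-\tfrac12\chi\nabla V|^2\big)\le\hat P_o\big(4|\nabla\chi|^2+\kappa U\chi^2\big).
\]
Combining the last two displays,
\begin{equation}\label{eq:agmon}
\hat P_o\big(\chi^2(f-6w)\big)\le\hat P_o\big(96|\nabla\chi|^2+(24\kappa+29)U\chi^2\big).
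\end{equation}
This is trivially true when $\hat P_o(\chi^2)=0$.

Now choose
\[
N=10^4(1+\kappa),\qquad v=(f-6w-8)_+,\qquad\chi=\min\{1,v/(NU)\}.
\]
Then $|\nabla\chi|\le g/N+\sqrt\kappa\,\chi$ almost everywhere, and $\chi^2\le U\chi^2\le v/N$. Lemma~\ref{lem:potential} gives $\hat P_o(g^2)\le24\hat w$ and $\hat P_o(v)\le8\hat w$. The integrand on the left of~\eqref{eq:agmon} is at least $v\one_{\{v\ge NU\}}$. Therefore
\[
\hat P_o\big(v\one_{\{v\ge NU\}}\big)\le\Big[\frac{192\cdot24}{N^2}+\frac{8(216\kappa+29)}N\Big]\hat w\le\frac{\hat w}4 .
\]
Since $f\le6w+(N+8)U+v\one_{\{v\ge NU\}}$, it follows that
\[
\hE_o[\one_{\hat B}f(X)]\le6w+(N+8)\,\hE_o[\one_{\hat B}U(X,o)]+\hat w/4 .
\]
Substitute this in~\eqref{eq:bulk} and subtract the finite quantity $\hat w/4$ from both sides:
\[
\hat w\lesssim w+\E_o(\sqrt\rho-1)^2+(1+\kappa)\,\hE_o[\one_{\hat B}U(X,o)]\qquad(o\in\cG).
\]
Integrate over $\cG$, where the two laws of $O$ are comparable, and apply~\eqref{eq:rare}. Together with Step~2, this proves~\eqref{eq:goal}.
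\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $(h_t,a_t)$. Let $\mu$ and $\hat\mu$ be the images of $b_t\otimes\gamma$ and $\hat b_t\otimes\gamma$ under $F_t(\cdot,a_t,\cdot)$. Let $\nu_o$ be the value of $\hat b_{t+1}$ when $o_{t+1}=o$. By Lemma~\ref{lem:gronwall} and (A2), $\hat\mu$ and all $\nu_o$ are $Me^L$-generated, and $W_2(\mu,\hat\mu)\le MW_2(b_t,\hat b_t)$.

The conditional law of $s_{t+1}$ is $\mu$. Moreover $\mu^{o_{t+1}}=b_{t+1}$ and $\hat\mu^{o_{t+1}}=K\hat b_t$. Proposition~\ref{prop:static} and Lemma~\ref{lem:gronwall} give
\[
\E\,W_2^2(K\hat b_t,\hat b_{t+1})\lesssim\Gamma\Delta_{t+1}+\Gamma M^2\big[1+H^2\kappa(1+\kappa)\big]\Delta_t .
\]
Average over $1\le t<T$ and use $T/(T-1)\le2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bounded}: Bounded State Sets}\label{app:bounded}

\begin{proof}
\textbf{The diameter replaces Steps 2 and 3.}
Work in the setting of Appendix~\ref{app:bulk} with $X\in\cX$. Every law $\sigma$ on $\cX$ satisfies $W_2^2(\sigma,\nu_o)\le2R^2+2w$. Hence $\hat w\le2R^2+2w$. Lemma~\ref{lem:potential}(a), applied to point masses, also gives $f\le4R^2+4w$ on $\cX$.

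By Jensen's inequality $\E(\sqrt{\bar\rho}-1)^2\le\mathsf d^2$, so $\PP(O\notin\cG)\le4\mathsf d^2$. Moreover $\hP(\hat B)=\E[\rho;\rho>2]\le12\mathsf d^2$. Use the bound on $\hat w$ outside $\cG$, and use~\eqref{eq:bulk} with the bound on $f$ inside $\cG$. This gives $\E\hat w\lesssim\E w+(1+R^2)\mathsf d^2$. If the $\nu_o$ are $e^L$-generated instead, rescaling gives
\begin{equation}\label{eq:bounded}
\E\hat w\lesssim\E w+(e^{2L}+R^2)\,\mathsf d^2 .
\end{equation}

\textbf{Part (a).}
Condition on $(h_t,a_t)$, and let $\mu$ and $\hat\mu$ be the predictions of $b_t$ and $\hat b_t$. Couple $X\sim\hat\mu$ and $Y\sim\mu$ optimally, so that $\delta^2:=\E|X-Y|^2\le M^2W_2^2(b_t,\hat b_t)$. Define $O$, $\PP$, $\hP$ and $\nu_o$ as in Appendix~\ref{app:main}. Then $\mathsf d^2\le J\delta^2$, and~\eqref{eq:w} holds. Apply~\eqref{eq:bounded} and Lemma~\ref{lem:gronwall}, and average over $t$.

\textbf{Part (b).}
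Condition on $h_t$. Let $\PP$ and $\hP$ be the laws of $(a_{t:t+j-1},s_{t+1:t+j},o_{t+1:t+j})$ when $s_t$ is drawn from $b_t$ and from $\hat b_t$, with the same policy and the same kernels. Take $X=s_{t+j}$, $O=(a_{t:t+j-1},o_{t+1:t+j})$ and $\nu_O=\hat b_{t+j}$. The two conditional laws of $X$ are $b_{t+j}$ and $K^j\hat b_t$.

The two measures differ only in the density of $s_{t+1}$ given $a_t$, and both densities are positive. So the measures are equivalent. Joint convexity of the squared Hellinger distance, applied to an optimal coupling of $b_t$ and $\hat b_t$, gives $\mathsf d^2\le JW_2^2(b_t,\hat b_t)$. By~\eqref{eq:bounded} and Lemma~\ref{lem:gronwall},
\[
\E\,W_2^2(K^j\hat b_t,\hat b_{t+j})\lesssim\Gamma\Delta_{t+j}+\Gamma J(e^{2L}+R^2)\Delta_t .
\]
Average over $1\le t\le T-j$.
\end{proof}

\section{Proofs of the Sharpness Results}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
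(a) We may assume that $F$ is not constant. Fix $x$ and choose $y$ with $F(y)\ne F(x)$. For $x'$ near $x$, let $b_{x'}$ be the uniform law on $\{x',y\}$. Then $Kb_{x'}$ puts mass $\omega(x')=\ell(y)/(\ell(x')+\ell(y))$ at $F(y)$ and the rest at $F(x')$. By continuity of $F$,
\[
W_2^2(Kb_x,Kb_{x'})\ge\tfrac14|F(x)-F(y)|^2\,|\omega(x)-\omega(x')| .
\]
If $K$ is Lipschitz, the left side is $O(|x-x'|^2)$. Hence $\omega$, and therefore $\ell$, has derivative zero at $x$. Since $x$ is arbitrary, $\ell$ is constant.

(b) Put $\theta=1+\lambda^2$ and $r=\lambda o/\theta$. The density of $Kb$ is proportional to $e^{-\theta(|s|-r)^2/2}$, and $K\hat b$ is its reweighting by $e^{\delta s}$. Consider the observations for which
\[
2\le r-\sqrt{2\log(1/\delta)/\theta}\le3 .
\]
Uniformly over them, $Kb([-1,1])/\delta\to0$ as $\delta\to0$, and $K\hat b([-1,1])\to0$. Since $Kb$ is symmetric,
\[
K\hat b((0,\infty))-\tfrac12=\tfrac12\int\tanh(\delta|s|)\,K\hat b(ds)\ge\delta/4
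\]
for small $\delta$. Every coupling must therefore move mass at least $\delta/5$ from $(0,\infty)$ to $(-\infty,-1)$. So $W_2^2(Kb,K\hat b)\ge\delta/5$.

For $o\ge0$ we have $|o-\lambda|s||\le|o-\lambda s|$. Hence the density of the observation on $[0,\infty)$ is at least that of $N(0,\theta)$. The observations under consideration fill an interval of fixed length, on which $o^2/(2\theta)\sim\lambda^{-2}\log(1/\delta)$. For any $\beta'>\lambda^{-2}$, their probability exceeds $\delta^{\beta'}$ when $\delta$ is small. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof, implicit constants may depend on $\varepsilon$. Let $\varphi$ be the standard normal density. We use the tangent bound $\varphi(s)\le\varphi(x)e^{-x(s-x)}$ and the tail estimate $\gamma([x,\infty))\asymp\varphi(x)/x$ for $x\ge1$. Put
\[
r=\lambda/2,\qquad r'=r+\frac{8\log r}r,\qquad \ell=\log(8/\varepsilon),\qquad L=1+\ell .
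\]

\textbf{The system.}
Let $s_2=s_1\sim N(0,1)$, and let $o_1$ be constant. Let $o_2\in\{0,1\}$ have odds
\[
\frac{p(1\mid s)}{p(0\mid s)}=\alpha(s)+\beta(s),\qquad\alpha(s)=e^{-\lambda(s+r)},\qquad\beta(s)=e^{\lambda\min(s-r',0)} .
\]
The log-odds are $\lambda$-Lipschitz, and so is $V=-\log p$. Since $x(1-\log x)^2\le4/e$ on $(0,1]$, (A3) holds with $U=1+V$ and $H=2$.

\textbf{The first field stretches the right tail.}
Let $\varrho(\tau)=(\tau^2+(1-\tau)^2)^{1/2}$. The exact field of $N(0,1)$ is $(\dot\varrho/\varrho)x$, and $|\dot\varrho/\varrho|\le1$. Take
\[
u_{\theta_1}(x,\tau)=(\dot\varrho/\varrho)x+\ell\,(x-r\varrho)_+ .
\]
This field satisfies (A1). In the variable $y=x/\varrho$ its equation is $\dot y=\ell(y-r)_+$. So the flow fixes each $z\le r$ and sends $z>r$ to $r+(8/\varepsilon)(z-r)$. Moreover
\[
0<\Delta_1\le\ell^2\int(z-r)_+^2\varphi(z)\,dz\lesssim\varphi(r)r^{-3}.
\]

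\textbf{The second field ignores $\beta$.}
Let $p_0$ be the binary likelihood with odds $\alpha$, and let $\nu_o\propto p_0(o\mid s)\varphi(s)\,ds$. The negative log-density of $\nu_o$ has second derivative in $[1,\Theta]$, where $\Theta=1+r^2$. We use the Cram\'er--Rao and Brascamp--Lieb bounds: if this second derivative lies in $[a,b]\subset(0,\infty)$, the variance lies in $[1/b,1/a]$. Thus $\nu_o$ has variance at most $1$. By integration by parts, its mean is $\nu_o(\partial_s\log p_0)$. The mean therefore lies in $[-\lambda,\lambda]$, and it is negative for $o=1$.

When $o_2=o$, let $u_{\theta_2}$ be the exact field $u_o$ of $\nu_o$. For $S\sim\nu_o$ and $\tau<1$,
\[
u_o(x,\tau)=\frac{\E[S\mid S^{(\tau)}=x]-x}{1-\tau},\qquad
\partial_xu_o=\frac{\tau\operatorname{Var}(S\mid S^{(\tau)}=x)}{(1-\tau)^3}-\frac1{1-\tau},
\]
and $u_o$ extends continuously by $u_o(x,1)=x$. Conditioning adds $\tau^2/(1-\tau)^2$ to the second derivative of the negative log-density. The same variance bounds give
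\[
-2\Theta\le\frac{\tau-\Theta(1-\tau)}{\tau^2+\Theta(1-\tau)^2}\le\partial_xu_o\le\frac{2\tau-1}{\tau^2+(1-\tau)^2}\le1 .
\]
So (A1) holds, and $\hat b_2=\nu_{o_2}$ by the argument of Lemma~\ref{lem:gronwall}.

\textbf{The second loss is small.}
Let $\zeta_o(s,z,\tau)=s-z-u_o(\tau s+(1-\tau)z,\tau)$. This function is $O(r^2)$-Lipschitz in $(s,z)$ and has mean zero under $\nu_o\otimes\gamma$. Hence $|\zeta_o|\lesssim r^2(r+|s|+|z|)$.

If $o_2$ were drawn from $p_0$, then $\zeta_{o_2}$ would have conditional mean zero given $(s_2^{(\tau)},o_2)$. Under the true law it follows that
\[
u_2^*-u_{\theta_2}=\E\big[\zeta_{o_2}\,(1-p_0/p)\,\big|\,s_2^{(\tau)},o_2\big].
\]
For both values of $o$,
\[
|p-p_0|=\frac{\beta}{(1+\alpha)(1+\alpha+\beta)}\le\min(\beta,p),
\]
so $p(1-p_0/p)^2\le\beta$. For large $r$, the tangent bound at $r'$ gives $\beta(s)\varphi(s)\le\varphi(r')e^{-r|s-r'|/2}$. The tangent bound at $r$ gives $\varphi(r')\le r^{-8}\varphi(r)$. By Jensen's inequality,
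\[
\Delta_2\lesssim r^4\int(r^2+s^2)\beta(s)\varphi(s)\,ds\lesssim r^5\varphi(r')\le\varphi(r)r^{-3}.
\]
Consequently $0<\cL-C\lesssim\varphi(r)r^{-3}$.

\textbf{The operator error is large.}
The true probability of $o_2=1$ is at least $\frac12\gamma((-\infty,-r])\gtrsim\varphi(r)/r$. The belief $\hat b_1$ agrees with $\gamma$ on $(-\infty,r]$, so the tangent bounds at $\pm r$ give
\[
\int p(1\mid s)\,\hat b_1(ds)\le\gamma(\{|s|\ge r\})+\int_{-r}^r(\alpha+\beta)\varphi\,ds\lesssim\varphi(r)/r .
\]
On the other hand,
\[
\int_{r'}^\infty p(1\mid s)\,\hat b_1(ds)\ge\tfrac12\gamma\Big(\Big[r+\frac{\varepsilon\log r}r,\infty\Big)\Big)\gtrsim r^{-\varepsilon}\varphi(r)/r .
\]
So when $o_2=1$ we have $K\hat b_1([r,\infty))\gtrsim r^{-\varepsilon}$. The $L^2$ norm of $s\mapsto s_+$ is then $\gtrsim r^{1-\varepsilon/2}$ under $K\hat b_1$. Under $\nu_1$, which has negative mean and variance at most $1$, this norm is at most $1$. The difference of the two norms is a lower bound for $W_2(K\hat b_1,\nu_1)$. Therefore
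\[
\cE\gtrsim r^{2-\varepsilon}\,\varphi(r)/r\gtrsim r^{4-\varepsilon}(\cL-C).\qedhere
\]
\end{proof}

\end{document}
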